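# Which Priors Are Stopping Rules? Exact Posterior Inference by Stopping Langevin Dynamics on the Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping Langevin dynamics on a likelihood at time $1/\lambda$ has been proposed as a substitute for a Gaussian prior of precision $\lambda$. In that proposal, the likelihood determines the dynamics and the prior determines when to stop. We ask for which priors this division of labor can be exact. The stopping rule may watch the path, but it is never told the likelihood, and it must return an exact posterior draw for every integrable, twice continuously differentiable, log-concave likelihood. We prove that, in every dimension, a prior density admits such a rule if and only if it is sub-Gaussian. More generally, suppose the negative log likelihood has curvature at least $m\in\mathbb R$ and the prior has tail precision $\lambda$. Then a rule exists if and only if $m+\lambda>0$, and the infimum of the times at which such a rule can stop is $2/(m+\lambda)$. The same criterion holds for the unadjusted Langevin iteration on smooth log-concave likelihoods. Our rule is not efficient, and we give lower bounds showing that no rule is efficient in high dimensions.

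## 1 Introduction

Let $\ell=e^{-F}$ be a likelihood on $\mathbb R^p$, with the data suppressed from the notation, and let $g$ be a prior density. The posterior is

$$\nu_F(dx)=\frac{\ell(x)g(x)}{Z_F}\,dx,\qquad Z_F=\int \ell g .$$

The usual Langevin method samples from $\nu_F$ by following the gradient of $\log(\ell g)$. Sahoo, Ali and Dobriban propose leaving the prior out of the gradient. They run

$$d\beta_t=-\nabla F(\beta_t)\,dt+\sqrt2\,dW_t, \tag{1}$$

or its discretization with step size $\eta$,

$$\beta^{(k)}=\beta^{(k-1)}-\eta\nabla F(\beta^{(k-1)})+\sqrt{2\eta}\,z^{(k)},\qquad z^{(k)}\overset{\rm iid}{\sim}\mathrm{Normal}(0,I_p), \tag{2}$$

and stop at time $1/\lambda$. They bound the distance from the result to the posterior under a $\mathrm{Normal}(0,I_p/\lambda)$ prior.

### 1.1 Stopping as a prior, and this paper

The instruction "stop at time $1/\lambda$" does not mention the likelihood. This is what makes it resemble a prior, which is also chosen once and then combined with whatever likelihood arrives. The resemblance is only approximate, even in linear regression. But a fixed time is a very special stopping rule, so we ask:

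> For which priors is there a single stopping rule, seeing only the path, that stops (1) exactly at the posterior for every log-concave likelihood?

It is not clear that any prior qualifies. The laws of (1) for different $F$ are equivalent on each finite time interval, so the rule can never exclude a likelihood with certainty. When $p\ge2$, it also cannot choose a point and wait for the path to hit it. Nevertheless, we show that the sub-Gaussian priors qualify, and that no other prior densities do.

## 2 A look at the results

Take $g(x)=e^{-\lambda|x|^2/2}$, with $|\cdot|$ the Euclidean norm, and $\beta_0=0$. Two short calculations suggest the answer.

**A rule cannot stop too soon.** Suppose a rule sometimes stops near the origin by time $T$. Give it a likelihood equal to $e^{a^\top x}$ on a very large ball, with $|a|$ large. The posterior mass near the origin is about $e^{-|a|^2/(2\lambda)}$. By Girsanov's theorem, the path resists the drift and triggers the rule with probability about $e^{-T|a|^2/4}$. Exactness therefore forces $T\ge2/\lambda$. For a prior with heavier tails than every Gaussian, no $T$ is large enough.

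**After time $2/\lambda$, it is safe to begin.** Wang's Harnack inequality gives, for every integrable log-concave likelihood,

$$\mathbb P_F(\beta_{3/\lambda}\in dx)\le e^{\lambda|x|^2}\,\nu_F(dx); \tag{3}$$

see Section 7.1. So stopping at time $3/\lambda$ with probability $\exp(-\lambda|\beta_{3/\lambda}|^2)$ never places too much mass anywhere, whatever $F$ is. The missing mass depends on $F$ and must be estimated from the path. Estimates are sometimes wrong, but a bound like (3) limits the harm from a wrong estimate to a small multiple of the true posterior. Later stages can absorb an error of that kind.

### 2.1 Overview of contributions

- Theorem 1 characterizes the prior densities that a stopping rule can implement exactly, and identifies the sharp waiting time $2/(m+\lambda)$. It covers improper priors and likelihoods that are not log-concave.
- Theorem 2 gives the corresponding result for the iteration (2).
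- Theorems 3–5 concern cost. In one dimension, a rule that knows the likelihood can be exact with mean time at most $1/\lambda$. In high dimensions, even such a rule needs exponential time. For the iteration with $p\ge6$, an exact rule that does not know the likelihood has infinite mean.

### 2.2 Outline

Section 3 discusses earlier work. Section 4 states the characterization and describes the rule, and Section 5 treats cost. Section 6 concludes, and the appendix contains all proofs.

## 3 Related work

Early-stopped gradient methods are compared with ridge penalties by Suggala et al. (2018) and Ali et al. (2019), and are interpreted as variational inference by Maclaurin et al. (2015). Sahoo et al. carry the comparison over to sampling, and raise the question of non-Gaussian priors. These comparisons use deterministic times. Where they identify an exact implicit prior, it depends on the design matrix. Korolev et al. (2026) learn adaptive stopping rules for sampling a given target.

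Stopping a *known* Markov process at a given law is the Skorokhod embedding problem; see Rost (1971), and Ankirchner et al. (2015) for one-dimensional diffusions. We need one stopping time that solves a whole family of embedding problems, in which the process and the target both vary.

The closest work concerns *unknown* Markov chains. Asmussen et al. (1992) show that exact stationary sampling is possible for finite chains and impossible for the class of all countable chains. Lovász and Winkler (1995) give an efficient stopping rule in the finite case. The black-box methods we know on general state spaces use regenerations that can be identified, together with quantitative information about them (Asmussen et al., 1992; Flegal and Herbei, 2012; Lee et al., 2014). We have no atom when $p\ge2$, no transition density to evaluate, and no bound on the mixing time. We know of no earlier exact rule for a nonparametric family of multivariate diffusions, and no earlier characterization of the possible priors.

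Two ideas come from the Bernoulli factory of Keane and O'Brien (1994). One is to fill a target in stages by repeatedly estimating what remains. The other is that a target probability cannot decay faster than the probability of a fixed finite observation. Our analytic tool is the Harnack inequality of Wang (1997), and integrating it to bound a heat kernel is standard. The main new estimate is Lemma 2. It dominates a restricted transition law by the posterior, uniformly over all likelihoods in the class, at every time above the threshold.

## 4 Priors as stopping rules

**Assumption A1 (Prior).** The function $g:\mathbb R^p\to[0,\infty)$ is measurable and not almost everywhere zero. Its *tail precision*

$$\lambda=\sup\Big\{c\in\mathbb R:\int e^{c|x|^2/2}g(x)\,dx<\infty\Big\}$$

lies in $[0,\infty]$.

We assume A1 throughout. Every probability density satisfies it, and is sub-Gaussian exactly when $\lambda>0$. The flat prior has $\lambda=0$. For $m\in\mathbb R$, let

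$$\mathcal F_m=\Big\{F\in C^2(\mathbb R^p): F(0)=0,\ \ \nabla^2F\succeq mI_p,\ \ \int e^{-F}(1+g)<\infty\Big\}.$$

The condition $F(0)=0$ is only a normalization. Convergence in $\mathcal F_m$ means locally uniform convergence. We assume no upper bound on the Hessian and no bound on the location of the mode.

Fix an initial law that does not depend on $F$. Write $\mathbb P_F$ for the law of the process, and $\mathbb P_{F,y}$ when it starts at $y$.

A *blind rule* is a stopping time $\tau$ of the path and of independent auxiliary randomness, defined without reference to $F$. It is *exact* for a class if, for each $F$ in the class, $\tau$ is $\mathbb P_F$-almost surely finite and $\beta_\tau\sim\nu_F$. Its *waiting time* is

$$t_0(\tau)=\inf\{T:\mathbb P_F(\tau\le T)>0\},$$

which does not depend on $F$, by Girsanov's theorem.

**Theorem 1 (Characterization, and sharp waiting time).** *For any $p\ge1$ and $m\in\mathbb R$, the following are equivalent for the dynamics (1).*

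1. *There is an exact blind rule for $\mathcal F_m$.*
2. *There is an almost surely finite blind rule with $\sup_{F\in\mathcal F_m}\chi^2(\mathrm{Law}_F(\beta_\tau)\,\|\,\nu_F)<\infty$.*
3. *$m+\lambda>0$.*

*When these hold,*

$$\inf\{t_0(\tau):\tau\text{ is an exact blind rule for }\mathcal F_m\}=\frac{2}{m+\lambda}.$$

Here are some consequences.

- For log-concave likelihoods ($m=0$), Gaussian, elastic net and compactly supported priors are stopping rules. Laplace, Student and horseshoe priors are not, and a blind rule cannot even give a uniformly $\chi^2$-warm start for them. The theorem does not exclude weaker approximations.
- For a $\mathrm{Normal}(0,I_p/\lambda)$ prior and $m=0$, the waiting time is $2/\lambda$, twice the time used by Sahoo et al.
- When $m\ge0$, the impossibility proof uses only Gaussian likelihoods with isotropic design. So a prior that can be implemented for all linear regressions can be implemented for all of $\mathcal F_0$.
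- Negative $m$ is allowed. A Gaussian prior can be implemented for nonconvex $F$ exactly as long as $m>-\lambda$.
- With the flat prior, an unknown strongly log-concave Langevin diffusion can be stopped exactly in equilibrium if a positive lower bound on its curvature is known. Without such a bound this is impossible, even for Ornstein–Uhlenbeck processes.

### 4.1 The rule

The construction works in continuous or discrete time, for any class $\mathcal F$ satisfying three conditions. Let $B_R$ be the open ball of radius $R$ about zero, and $B=B_1$.

**Condition C1 (Recurrence and stability).** For each $F$, the process almost surely hits each ball from each starting point. If a stopping time $S$ is almost surely finite for every $F$, then the law of the path up to $S$ is continuous in $F$ in total variation.

**Condition C2 (Estimable coordinates).** There are maps $\theta_1,\theta_2,\ldots:\mathcal F\to\mathbb R$ such that $\theta_i(F_n)\to\theta_i(F)$ for all $i$ implies $F_n\to F$. For each $i$ and $\epsilon>0$, there is a procedure that watches the path for an almost surely finite time and returns a rational number. For every $F$ and every starting point, this number is within $\epsilon$ of $\theta_i(F)$ with probability at least $1-\epsilon$.

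**Condition C3 (A dominated trial of length $t$).** There is an event $E$, determined by the path on $[0,t]$, such that

$$\mathbb P_{F,y}(E,\ \beta_t\in dx)=K^F(y,x)\,\ell(x)\,dx\qquad(y\in\bar B),$$

where the functions $K^F$ have the following properties.

- (a) $Z_FK^F(y,x)\le C_0e^{\kappa|x|^2}$, for constants $C_0\ge1$ and $\kappa\ge0$ independent of $F,y,x$.
- (b) $\inf_{y\in\bar B}K^F(y,x)>0$ for each $F$ and $x$.
- (c) If $F_n\to F$, then $Z_{F_n}K^{F_n}\to Z_FK^F$ uniformly on compact subsets of $\bar B\times\mathbb R^p$.

Given these conditions, put

$$w(x)=\frac{e^{-(\kappa+1)|x|^2}}{C_0(1+g(x))},\qquad A^F(y,x)=w(x)Z_FK^F(y,x).$$

The rule proceeds in stages. The number $\rho_k^F(x)$ will be the fraction of the posterior mass at $x$ that remains unfilled after $k$ stages, when the potential is $F$. Set $\rho_0^F\equiv1$. Stage $k$ has three steps.

1. Watch the path and form a function $\hat\rho_k$, with values in $[0,1]$, such that
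$$\mathbb E_F\|\hat\rho_k-\rho^F_{k-1}\|_\infty\le3^{1-k}\quad\text{for every }F. \tag{4}$$
For $k=1$, take $\hat\rho_1\equiv1$ immediately.
2. Wait until the path is in $\bar B$, and call this time $S_k$.
3. Run for a further time $t$, and let $x=\beta_{S_k+t}$. Stop with probability
$$a_k=\tfrac13\,\hat\rho_k(x)\,w(x)\,g(x)\,\mathbf 1\{\text{the path on }[S_k,S_k+t]\text{ belongs to }E\}.$$

We define all stages along the whole path, whether or not the rule has already stopped. With $\Pi_k=\prod_{j\le k}(1-a_j)$, the update is

$$\rho_k^F(x)=\rho_{k-1}^F(x)-\tfrac13\,\mathbb E_F\big[\Pi_{k-1}\,\hat\rho_k(x)\,A^F(\beta_{S_k},x)\big]. \tag{5}$$

The map $F\mapsto\rho_k^F$ is deterministic, so the next stage may use it without knowing which $F$ is true.

**Proposition 1.** *Under C1–C3, estimates satisfying (4) exist, and the resulting blind rule is exact for $\mathcal F$. If the initial law charges $B$, the rule stops at time $t$ with positive probability.*

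The rule is a measurable function of the path and the auxiliary randomness. We do not claim that it can be computed in practice.

### 4.2 A discrete time result

For $0\le m<L<2/\eta$, let $\mathcal F_{m,L}=\{F\in\mathcal F_m:\nabla^2F\preceq LI_p\}$. A blind rule now sees only the iterates (2), and not the gradients.

**Theorem 2 (Unadjusted Langevin iteration).** *An exact blind rule for $\mathcal F_{m,L}$ exists if and only if $m+\lambda>0$. Any such rule almost surely takes at least $2/(\eta(m+\lambda))$ iterations. For each integer $k>2/(\eta(m+\lambda))$, there is one that stops at iteration $k$ with positive probability.*

The target is the true posterior, so the rule removes the discretization bias as well as supplying the prior.

## 5 The cost of exactness

We first show that the waiting time $2/\lambda$ is due to blindness. In one dimension, the time $1/\lambda$ suffices on average if the likelihood is known.

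**Theorem 3 (Known likelihood, one dimension).** *Let $p=1$, $\beta_0=0$ and $g(x)=e^{-\lambda x^2/2}$ with $\lambda>0$. For each $F\in\mathcal F_0$, there is a randomized stopping time of (1), depending on $F$, with $\beta_\tau\sim\nu_F$ and $\mathbb E\tau\le1/\lambda$.*

In high dimensions, knowing the likelihood does not make stopping cheap.

**Theorem 4 (Known likelihood, high dimension).** *Fix $s,\lambda,\gamma>0$. There is $c>0$ such that the following holds for all large $p$. Let $\beta_0=0$, $g(x)=e^{-\lambda|x|^2/2}$ and $F(x)=s|x|^2/2-b^\top x$, where $|b|^2\ge\gamma p$. Then every finite random time $\tau$ for (1) satisfies*

$$\mathrm{TV}(\mathrm{Law}(\beta_\tau),\nu_F)\ge\mathbb P(\tau\le e^{cp})-e^{-cp}.$$

This is linear regression with $X^\top X=sI_p$ and $b=X^\top y$. Under the Bayesian model with unit noise, $|b|^2/p$ concentrates at $s+s^2/\lambda$, so the hypothesis describes typical data.

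Finally, almost sure finiteness in Theorem 2 cannot in general be improved to a finite mean.

**Theorem 5 (Tails of blind rules).** *Let $p\ge3$, and let $\tau$ be an exact blind rule for (2) on $\mathcal F_{m,L}$. Suppose $(m+\epsilon_0)I_p\preceq\nabla^2F\preceq(L-\epsilon_0)I_p$ for some $\epsilon_0>0$. Then, for some $c>0$ and all large $k$,*

$$\mathbb P_F(\tau>k)\ge c\,k^{-4/(p-2)}.$$

*In particular, $\mathbb E_F\tau=\infty$ when $p\ge6$.*

## 6 Conclusion

For log-concave likelihoods, a prior density can be replaced exactly by a stopping rule if and only if it is sub-Gaussian, and its tail precision fixes how long the rule must wait. The replacement is not a computational shortcut in high dimensions.

Two questions remain open. We do not know whether an exact blind rule for the diffusion can have finite mean for every $F$. We have also not treated singular priors, for which polar sets are a further obstruction.

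## 7 Appendix

### 7.1 Proofs for Section 4

We use the following standard facts (see Bakry et al., 2014). For $F\in\mathcal F_m$, the generator $\mathcal L=\Delta-\nabla F\cdot\nabla$ satisfies $\mathcal L(1+|x|^2)\le C_F(1+|x|^2)$, so (1) does not explode. Its semigroup $P_t$ is symmetric with respect to the finite measure $\ell\,dx$. It has a positive, continuous, symmetric kernel $h_t$ with respect to that measure, and the process hits every ball almost surely. Norms $\|\cdot\|_q$ with $q<\infty$ refer to $\ell\,dx$. We write $\sigma_R$ for the exit time from $B_R$.

Let $\kappa_t=m/(e^{2mt}-1)$, read as $1/(2t)$ when $m=0$. The inequality of Wang (1997), as stated in Altschuler and Chewi (2023, (1.4)), says that for bounded $f\ge0$ and conjugate exponents $\alpha,q>1$,

$$(P_tf(x))^\alpha\le e^{q\kappa_t|x-z|^2/2}\,P_t(f^\alpha)(z).$$

Move the exponential to the left, integrate against $\ell(z)dz$, and use duality. This gives

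$$\|h_t(x,\cdot)\|_q^{\alpha}\le\Big(\int e^{-q\kappa_t|x-z|^2/2}\ell(z)\,dz\Big)^{-1}. \tag{6}$$

The case $\alpha=2$ also bounds the $\chi^2$ divergence between the transition laws from $x$ and $z$. By Cauchy–Schwarz,

$$|P_tf(x)-P_tf(z)|^2\le\big(e^{\kappa_t|x-z|^2}-1\big)\,P_t(f^2)(z). \tag{7}$$

To obtain (3), take $m=0$ and $q=2$ in (6), and use $|x-z|^2/3\le|z|^2/2+|x|^2$. This yields $h_{3/\lambda}(x,x)\le e^{\lambda|x|^2}/Z_F$. Then apply $h_t(0,x)^2\le h_t(0,0)h_t(x,x)$.

We also use three convergence facts.

- Finite convex functions that converge on a dense subset of an open convex set converge locally uniformly there (Rockafellar, 1970, Theorem 10.8).
- If the functions and their limit are differentiable, the gradients converge locally uniformly too (ibid., Theorem 25.7).
- Log-concave densities that converge in distribution to a density converge to it almost everywhere (Cule and Samworth, 2010, Proposition 2).

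#### 7.1.1 Proof of Theorem 1

*Sufficiency.* Suppose $m+\lambda>0$, and fix $t>2/(m+\lambda)$. Translations preserve $\lambda$ and the curvature bound, so we may assume that the initial law charges $B$. Lemmas 1–3 below verify C1–C3. Proposition 1 then gives an exact blind rule with $t_0(\tau)\le t$. Statement 1 trivially implies statement 2.

*Necessity.* Suppose $\tau$ satisfies statement 1 or 2. Then there is $C$ such that

$$\mathbb P_F(\beta_\tau\in A)^j\le C\,\nu_F(A)\quad\text{for all }F\text{ and }A, \tag{8}$$

with $j=1$ in the first case. In the second case it holds with $j=2$, by Cauchy–Schwarz.

Take $T>t_0(\tau)$. Let $\mathbb W$ be the law of (1) with zero drift, with the same initial law and auxiliary randomness. For some $R$, the event $D=\{\tau\le T<\sigma_R\}$ has $\mathbb W(D)>0$. Consider

$$F(x)=s|x|^2/2-a^\top x+\psi(x),\qquad a\in\mathbb R^p.$$

If $m\ge0$, take any $s>m$ and $\psi=0$. If $m<0$, take $s=m$ and $\psi=(|x|-N)_+^4$ with $N>R$. In both cases $F\in\mathcal F_m$, and $|\nabla F|\le M:=|a|+|s|R$ on $B_R$.

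Up to time $T\wedge\sigma_R$, Girsanov's theorem gives

$$\log\frac{d\mathbb P_F}{d\mathbb W}=-\frac1{\sqrt2}\int\nabla F\cdot dW-\frac14\int|\nabla F|^2dt .$$

The first term has second moment at most $TM^2/2$ under $\mathbb W$. Apply Jensen's inequality conditionally on $D$, and then Cauchy–Schwarz:

$$\log\mathbb P_F(D)\ge\log\mathbb W(D)-M\sqrt{\frac{T}{2\mathbb W(D)}}-\frac{TM^2}4\ge-\frac{T|a|^2}{4}-C(1+|a|).$$

Since $g$ is locally integrable, $\nu_F(B_R)\le Ce^{R|a|}/Z_F$. The constants do not depend on $a$ or $N$. Use (8) with $A=B_R$, and let $N\to\infty$ if $m<0$. We get

$$\int e^{a^\top x-s|x|^2/2}g(x)\,dx\le\exp\big(jT|a|^2/4+C(1+|a|)\big). \tag{9}$$

For $T'>jT$, multiply (9) by $e^{-T'|a|^2/4}$ and integrate over $a$. This shows that

$$\int e^{|x|^2/T'-s|x|^2/2}g(x)\,dx<\infty,$$

so $s+\lambda\ge2/T'$. Letting $T'\downarrow jT$, and $s\downarrow m$ if $m\ge0$, gives $m+\lambda\ge2/(jT)>0$. For $j=1$, it also gives $t_0(\tau)\ge2/(m+\lambda)$. ∎

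#### 7.1.2 Proof of Proposition 1

By C3, $0\le A^F(y,x)\le e^{-|x|^2}$. Together with (c), this makes $F\mapsto A^F$ continuous in the supremum norm. By (b), $c_F(x):=\inf_yA^F(y,x)>0$. Also $wg\le1$, and

$$\mathbb E_{F,y}\big[\mathbf 1_E\,(wg)(\beta_t);\ \beta_t\in dx\big]=A^F(y,x)\,\nu_F(dx). \tag{10}$$

We show by induction that stage $k$ is well defined and almost surely finite, that $3^{-k}\le\rho_k^F\le1$, and that $F\mapsto\rho_k^F$ is continuous in the supremum norm. Assume this for $k-1$.

*The estimate.* Let $\epsilon=3^{1-k}/2$. In round $n=1,2,\ldots$, use C2 to obtain estimates $\hat\theta_1,\ldots,\hat\theta_n$ that are all accurate to $1/n$, except with probability at most $\epsilon2^{-n}$. Put

$$\mathcal C_n=\{G\in\mathcal F:|\theta_i(G)-\hat\theta_i|\le1/n\text{ for all }i\le n\}.$$

Finish at the first $n$ for which $\{\rho_{k-1}^G:G\in\mathcal C_n\}$ is nonempty and has diameter at most $\epsilon$. Let $\hat\rho_k$ be an element of that set. Only countably many sets $\mathcal C_n$ can occur, so we fix the choices in advance, and the procedure is measurable.

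By Borel–Cantelli, almost surely $F\in\mathcal C_n$ for all large $n$. On that event, every sequence $G_n\in\mathcal C_n$ converges to $F$, by C2. By continuity of $G\mapsto\rho^G_{k-1}$, the diameters tend to zero, so the procedure finishes. With probability at least $1-\epsilon$, $F$ belongs to every $\mathcal C_n$, and then the error is at most $\epsilon$. The error never exceeds one, so (4) follows. The time $S_k$ is finite by C1.

*No overshoot.* Let $\Delta_k=\rho_{k-1}^F-\rho_k^F$. By (4) and (5),

$$0\le\Delta_k(x)\le\tfrac13\big(\rho_{k-1}^F(x)+3^{1-k}\big)\le\tfrac23\rho_{k-1}^F(x).$$

Hence $3^{-k}\le\rho_k^F\le1$.

*Continuity.* The variable $\Pi_{k-1}\hat\rho_k(x)$ lies in $[0,1]$ and is determined by the path up to $S_k$. So changing $F$ to $G$ changes the expectation in (5) by at most $\|A^F-A^G\|_\infty$ plus the total variation distance between the two path laws up to $S_k$. This bound does not depend on $x$, and it tends to zero as $G\to F$. The induction is complete.

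*Exactness.* By the strong Markov property and (10),

$$\mathbb P_F(\text{the rule stops in stage }k,\ \beta_\tau\in dx)=\Delta_k(x)\,\nu_F(dx).$$

Thus the probability of surviving $k$ stages is $\mathbb E_F\Pi_k=\int\rho_k^F\,d\nu_F$. Let $\rho_\infty=\lim_k\rho_k^F$ and $u=\int\rho_\infty\,d\nu_F=\mathbb P_F(\tau=\infty)$. By (4) and (5),

$$\Delta_k(x)\ge\tfrac13c_F(x)\big(\rho_{k-1}^F(x)\,\mathbb E_F\Pi_{k-1}-3^{1-k}\big).$$

The left side tends to zero, so $u\rho_\infty(x)=0$ for every $x$. Integrating gives $u^2=0$. Therefore $\tau$ is almost surely finite, and $\beta_\tau$ has law $(1-\rho_\infty)\nu_F=\nu_F$.

Finally, $S_1=0$ whenever $\beta_0\in B$. Since $A^F>0$, this proves the last claim. ∎

#### 7.1.3 Statement and proof of helper Lemma 1

**Lemma 1 (Stability).** *Suppose $m+\lambda>0$. Then $\mathcal F_m$ satisfies C1. If $F_n\to F$, the following also hold for each $t>0$.*

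1. *The path laws on $[0,t]$ converge in total variation, uniformly over starting points in compact sets.*
2. *$Z_{F_n}\to Z_F$.*
3. *$h_t^{F_n}\to h_t^F$ locally uniformly.*

*Proof.* The functions $F_n-m|x|^2/2$ are convex, so $\nabla F_n\to\nabla F$ locally uniformly. From any starting point, the Kullback–Leibler divergence between the path laws up to $T\wedge\sigma_R$ is at most $(T/4)\sup_{B_R}|\nabla F_n-\nabla F|^2$. By Pinsker's inequality, the total variation distance up to a stopping time $S$ is at most

$$\sqrt{T/8}\,\sup_{B_R}|\nabla F_n-\nabla F|+\mathbb P_F(S>T\wedge\sigma_R).$$

Letting $n\to\infty$, and then $T,R\to\infty$, proves C1. Taking $S=T=t$ proves claim 1, because the bound on $\mathcal L(1+|x|^2)$ makes $\mathbb P_{F,y}(\sigma_R<t)\to0$ locally uniformly in $y$.

For claim 2, note that $e^{-F_n(x)}\le e^{C|x|-m|x|^2/2}$ with $C=\sup_n|\nabla F_n(0)|$. This is integrable against $g$ because $m+\lambda>0$, so dominated convergence applies.

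For claim 3, observe that $\int_Be^{-F_n}$ is bounded below. By (6), the $L^2$ and $L^3$ norms of $h_{t/2}^{F_n}(x,\cdot)$, taken with respect to $e^{-F_n}dx$, are therefore bounded uniformly in $n$ and locally uniformly in $x$. So the kernels $h_t^{F_n}$ are locally uniformly bounded.

Now apply (7) at time $t/2$ to $f=h_{t/2}(y,\cdot)$. Hölder's inequality gives

$$P_{t/2}(f^2)(z)\le\|h_{t/2}(z,\cdot)\|_3\,\|f\|_3^2 .$$

Together with symmetry, this shows that the kernels are locally equicontinuous. By Arzelà–Ascoli they are relatively compact, and claim 1 identifies every limit as $h_t^F$. ∎

#### 7.1.4 Statement and proof of helper Lemma 2

**Lemma 2 (Domination).** *If $m+\lambda>0$, then $\mathcal F_m$ satisfies C3 for every $t>2/(m+\lambda)$.*

*Proof.* Choose $\delta>0$ such that $t'=t-(p+3)\delta>2/(m+\lambda)$. Then choose $\omega\in(0,m+\lambda)$ and $R>1$ such that

$$\frac{t'\vartheta^2}{4}>\frac1{2\omega},\qquad\text{where }\vartheta=\frac{R-1}{R+1}. \tag{11}$$

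Fix small closed balls $D_0,\ldots,D_p\subset B$ around the vertices of a nondegenerate simplex. We take them small enough that any choice of one point from each spans a simplex of volume at least some $v_0>0$. Define

$$E_1=\{\beta_{(i+1)\delta}\in D_i\text{ for }0\le i\le p\},\qquad E=E_1\cap\{\beta_r\in B\text{ for }(p+2)\delta\le r\le t-\delta\}.$$

The first requirement is unlikely when the likelihood is very narrow, and the second is unlikely when it is very steep. We have

$$K^F(y,x)=\mathbb E_{F,y}[\mathbf 1_E\,h_\delta(\beta_{t-\delta},x)].$$

Property (c) follows from Lemma 1. The process has a positive chance of remaining in $B$ for time $t'$, and $h_\delta$ is positive and continuous. Hence $\inf_{y\in\bar B}\mathbb P_{F,y}(E)>0$, and (b) follows.

It remains to prove (a). Below, constants do not depend on $F$. The function $G=F-m|x|^2/2$ is convex. Let $x_*$ minimize it on $\bar B_R$, and put $a=|\nabla G(x_*)|$. Either $a=0$, or $|x_*|=R$ and $\nabla G(x_*)=-ax_*/R$. The product $Z_FK^F$ is unchanged by adding a constant to $F$, so in this proof we normalize $G(x_*)=0$. Put $V=\int_{B_R}\ell$. On $B_R$, the functions $\ell$ and $e^{-G}$ agree up to constant factors.

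*Step 1: splitting the trial.* By (6), for $r\in\{\delta/2,\delta\}$,

$$\|h_r(x,\cdot)\|_2\le Ce^{\kappa_r|x|^2}V^{-1/2}. \tag{12}$$

Let $Q_r$ be the semigroup killed on leaving $B$. Its $L^2$ norm is $e^{-\Lambda r}$, where

$$\Lambda=\inf_{0\ne u\in C_c^\infty(B)}\frac{\int|\nabla u|^2\ell}{\int u^2\ell}.$$

The Markov property and (12) give

$$K^F(y,x)=\mathbb E_{F,y}\big[\mathbf 1_{E_1}\langle h_\delta(\beta_{(p+1)\delta},\cdot),Q_{t'}h_\delta(x,\cdot)\rangle\big]\le Ce^{\kappa_\delta|x|^2}\,\frac{\mathbb P_{F,y}(E_1)}{V}\,e^{-\Lambda t'}. \tag{13}$$

*Step 2: $\mathbb P_{F,y}(E_1)\le CV$.* Let $z_i$ minimize $G$ on $D_i$, and let $\gamma=G(z_j)$ be the largest of these minima. Then $G\le\gamma$ on the simplex $\Sigma$ spanned by the $z_i$. Hence $G\le\gamma/2$ on $(x_*+\Sigma)/2\subset B_R$, and so $V\ge ce^{-\gamma/2}$. It follows that

$$\int_{D_j}\ell\le Ce^{-\gamma}\le CV^2 .$$

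By (12) with $r=\delta/2$, we have $h_\delta\le C/V$ on $\bar B\times\bar B$. The step into $D_j$ starts in $\bar B$, so it has conditional probability at most $CV$.

*Step 3: $\Lambda\ge\vartheta^2a^2/4-Ca$.* For $z\in B$, monotonicity of $\nabla G$ gives

$$\nabla F(z)\cdot(z-x_*)\ge\nabla G(x_*)\cdot(z-x_*)-C\ge a(R-1)-C.$$

Let $v(z)=\xi(z-x_*)$ with $\xi\ge0$. For $u\in C_c^\infty(B)$, integration by parts gives

$$\int u^2(\nabla F\cdot v-\operatorname{div}v)\,\ell=\int2u\,(v\cdot\nabla u)\,\ell\le\int|\nabla u|^2\ell+\int u^2|v|^2\ell .$$

Thus $\Lambda\ge\xi a(R-1)-C\xi-\xi^2(R+1)^2$. Take $\xi=a(R-1)/(2(R+1)^2)$.

*Step 4: $Z_F\le Ce^{a^2/(2\omega)}$.* For every $z\in\mathbb R^p$, we have $G(z)\ge\nabla G(x_*)\cdot(z-x_*)\ge-a|z|$. Hence

$$\ell(z)\le e^{a|z|-m|z|^2/2}\le e^{a^2/(2\omega)}\,e^{(\omega-m)|z|^2/2}. \tag{14}$$

The last factor is integrable against $g$, because $\omega-m<\lambda$.

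Substituting Steps 2–4 into (13) gives

$$Z_FK^F(y,x)\le Ce^{\kappa_\delta|x|^2}\exp\Big(\frac{a^2}{2\omega}-\frac{t'\vartheta^2a^2}{4}+Ca\Big).$$

By (11), the last factor is bounded over $a\ge0$. ∎

#### 7.1.5 Statement and proof of helper Lemma 3

**Lemma 3 (Estimation).** *The class $\mathcal F_m$ satisfies C2.*

*Proof.* Let $\Phi$ be a countable, uniformly dense subset of $\{\phi\in C_c(\mathbb R^p):0\le\phi\le1\}$. Enumerate $\mathbb Q^p\times\Phi$ as $(y_i,\phi_i)$, and set $\theta_i(F)=P_1^F\phi_i(y_i)$. By (7), the functions $P_1^F\phi$ have a modulus of continuity common to all $F$ and all $\phi\in\Phi$.

To estimate $\theta_i$, choose a closed ball about $y_i$ on which this modulus is at most $\epsilon/3$. Wait until the path enters the ball, and record the value of $\phi_i$ one time unit later. Repeat $N$ times. Each record has conditional mean within $\epsilon/3$ of $\theta_i(F)$. By the Azuma–Hoeffding inequality, a rational rounding of the average has the required accuracy, for an $N$ depending only on $\epsilon$.

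Now suppose $\theta_i(F_n)\to\theta_i(F)$ for all $i$. Write $P^{(n)}=P_1^{F_n}$ and $P=P_1^F$. By equicontinuity and density, $P^{(n)}\phi\to P\phi$ locally uniformly for each $\phi\in C_c$. Fix a nonzero $\phi_0\in\Phi$, and define $\mu_n=c_ne^{-F_n}dx$ by requiring $\mu_n(\phi_0)=1$. By reversibility,

$$\mu_n(\psi P^{(n)}\phi)=\mu_n(\phi P^{(n)}\psi)\qquad(\phi,\psi\in C_c). \tag{15}$$

With $\phi=\phi_0$, the right side is at most $\|\psi\|_\infty$. Since $P\phi_0>0$, the measures $\mu_n$ are bounded on each compact set.

Let $\mu$ be a vague subsequential limit. Passing to the limit in (15) gives

$$h_1(x,z)\,\mu(dx)\,\ell(z)dz=h_1(x,z)\,\ell(x)dx\,\mu(dz).$$

Cancelling $h_1>0$ shows that $\mu=c\,\ell\,dx$, where $c$ is determined by $\mu(\phi_0)=1$. So the whole sequence converges vaguely to $c\,\ell\,dx$.

Multiply these measures by $e^{m|x|^2/2}$, restrict them to a ball, and normalize. The resulting log-concave densities converge in distribution, and hence almost everywhere. By convexity, $F_n-\log c_n\to F-\log c$ locally uniformly. Evaluating at zero shows that $c_n\to c$, and so $F_n\to F$. ∎

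#### 7.1.6 Proof of Theorem 2

*Necessity.* Suppose the rule stops by iteration $k$ with positive probability. Choose $R$ so that

$$D=\{\tau\le k,\ \beta^{(0)},\ldots,\beta^{(k)}\in B_R\}$$

has positive probability under the driftless iteration. Take $F(x)=s|x|^2/2-a^\top x$ with $m<s\le L$. On $D$, the likelihood ratio against the driftless iteration is at least $\exp(-k\eta|a|^2/4-C(1+|a|))$. Thus (9) holds with $j=1$ and $T=k\eta$. As before, $m+\lambda>0$ and $k\eta\ge2/(m+\lambda)$.

*Sufficiency.* After a translation, it is enough to verify C1–C3 with trial length $k$.

For C1, note that $F$ is convex and $e^{-F}$ is integrable, so $F$ is coercive. Let $x_*$ be a minimizer. Since $|\nabla F(x)|^2\le L\,\nabla F(x)\cdot(x-x_*)$, one step from $x$ changes the expected squared distance to $x_*$ by at most

$$2\eta p-\eta(2-\eta L)(F(x)-F(x_*)).$$

This is at most $-1$ outside a compact set. The chain therefore returns to that set infinitely often, and from there it hits any given ball with probability bounded below. Total variation continuity follows as in Lemma 1, with divergence $\eta|\nabla F_n-\nabla F|^2/4$ per step.

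For C2, let the $\theta_i$ be the coordinates of $\nabla F$ at rational points. Their convergence implies $F_n\to F$, because the gradients are $L$-Lipschitz. At a visit within distance $r$ of $y$, the vector $(\beta^{(j)}-\beta^{(j+1)})/\eta$ equals $\nabla F(y)$ plus an error of norm at most $Lr$ plus fresh Gaussian noise of known variance. Averaging over visits and rounding gives the estimates.

For C3, take $E=\{\beta^{(1)},\ldots,\beta^{(k-1)}\in B\}$. Properties (b) and (c) follow from the Gaussian transition density and claim 2 of Lemma 1. Put $a=|\nabla F(0)|$. On $\bar B$, $|\nabla F|$ is within $L$ of $a$. So the transition density from $y\in\bar B$ to $x$ is at most

$$\exp\big(-\eta a^2/4+C(1+a)(1+|x|)\big).$$

Choose $\omega\in(0,m+\lambda)$ with $c:=k\eta/4-1/(2\omega)>0$. Inequality (14) holds with the present $a$, and $1/\ell(x)\le e^{a|x|+L|x|^2/2}$. Hence

$$Z_FK^F(y,x)\le\exp\big(-ca^2+C(1+a)(1+|x|)+L|x|^2/2\big).$$

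Maximizing over $a$ proves (a). ∎

### 7.2 Proofs for Section 5

#### 7.2.1 Proof of Theorem 3

We use Skorokhod's classical randomization over exit intervals. The scale function of (1) is $S(x)=\int_0^xe^F$. After reflecting if necessary, assume $\int S^+d\nu_F\ge\int S^-d\nu_F$, where infinite values are allowed.

Match the measures $S^-\nu_F$ and $S^+\nu_F$ by equal mass, moving outward from zero. This writes $\nu_F$ as a mixture of two kinds of laws: two-point laws on $u<0<v$ under which $S$ has mean zero, and point masses at $v>0$. Draw a component and stop on leaving $(u,v)$, taking $u=-\infty$ for a point mass. Then $\beta_\tau\sim\nu_F$.

Let $H(x)=\int_{-\infty}^x\ell$ and $\phi(x)=\int_0^xH/\ell$, so that $\mathcal L\phi=1$. For each component, the mean stopping time equals the mean of $\phi(\beta_\tau)$. For a bounded interval this is Dynkin's formula, and for $u=-\infty$ it is the standard formula for a mean hitting time.

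Since $\ell$ is log-concave, so is $H$. Hence $H/\ell$ is nondecreasing, $\phi$ is convex, and $x\phi'(0)\le\phi(x)\le x\phi'(x)$. Using $xg=-g'/\lambda$ and integrating by parts,

$$\mathbb E\tau=\int\phi\,d\nu_F\le\frac1{Z_F}\int xH(x)g(x)\,dx=\frac1{\lambda Z_F}\int\ell g=\frac1\lambda .\qquad∎$$

#### 7.2.2 Proof of Theorem 4

Let $x_\perp$ be the component of $x$ orthogonal to $b$, and define

$$u(x)=\frac{s\,b^\top x}{|b|^2},\qquad v(x)=\frac{s|x_\perp|^2}{p-1}.$$

By Itô's formula, these satisfy $du=s(1-u)dt+dM$ and $dv=2s(1-v)dt+dN$ along (1), where

$$d\langle M\rangle=\frac{2s^2}{|b|^2}\,dt,\qquad d\langle N\rangle=\frac{8sv}{p-1}\,dt.$$

Without the martingales, the solution is $(1-e^{-st},1-e^{-2st})$, which lies on the parabola $1-v=(1-u)^2$.

The posterior is $\mathrm{Normal}(b/(s+\lambda),I_p/(s+\lambda))$. Under it, $(u,v)$ concentrates at $(\zeta,\zeta)$, where $\zeta=s/(s+\lambda)\in(0,1)$. This point is not on the parabola. Choose $\epsilon\in(0,1)$ smaller than half its distance from the parabola in the maximum norm, and let

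$$A=\{x:|u(x)-\zeta|\le\epsilon,\ |v(x)-\zeta|\le\epsilon\}.$$

Gaussian and chi-squared tail bounds give $\nu_F(A)\ge1-Ce^{-c_1p}$.

Stop both martingales when $v$ reaches 2. Their quadratic variations then grow at rate at most $C/p$. Fix $\epsilon'>0$. By the exponential martingale inequality and a union bound, with probability at least $1-C(1+T)e^{-c_2p}$ neither martingale moves more than $\epsilon'$ from its value at time $n$ during $[n,n+1]$, for any integer $n\le T$.

The deviations from the deterministic solution are $\int_0^te^{-s(t-r)}dM_r$ and $\int_0^te^{-2s(t-r)}dN_r$. On the event above, integration by parts on each unit interval bounds both by $2\epsilon'(1+1/(1-e^{-s}))$ for $t\le T$. Choose $\epsilon'$ to make this at most $\epsilon$. Then $v$ does not reach 2, and the path avoids $A$ up to time $T$. Consequently,

$$\nu_F(A)-\mathbb P(\beta_\tau\in A)\ge\mathbb P(\tau\le T)-Ce^{-c_1p}-C(1+T)e^{-c_2p}.$$

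Take $T=e^{cp}$ with $c=\min(c_1,c_2)/3$. ∎

#### 7.2.3 Proof of Theorem 5

Tile $\mathbb R^p$ by the cubes $Q_j=r(j+[0,1)^p)$, $j\in\mathbb Z^p$. Fix a nonzero $\phi\in C_c^\infty((0,1)^p)$ with $0\le\phi\le1$, and put $\phi_j(x)=\phi(x/r-j)$. For a small $\epsilon>0$ independent of $r$ and $j$, the potential $F_j=F+\epsilon r^2\phi_j$ belongs to $\mathcal F_{m,L}$.

The transition kernels for $F$ and $F_j$ agree at starting points outside $Q_j$. So the probability of stopping at the first visit to $Q_j$ is the same for both. Let $U_j$ be the event of stopping at a later visit. Put $d_j=\int(1-e^{-\epsilon r^2\phi_j})\,d\nu_F$. Exactness for both potentials gives

$$\mathbb P_F(U_j)\ge\nu_F(Q_j)-\nu_{F_j}(Q_j)=\frac{d_j(1-\nu_F(Q_j))}{1-d_j}\ge\frac{d_j}2,$$

once $r$ is small enough that every cube has posterior mass at most $1/2$.

Since $\nu_F$ has a density, periodic averaging gives $\int\sum_j\phi_j\,d\nu_F\to\int\phi>0$ as $r\to0$. The events $U_j$ are disjoint, so their union has probability at least $c_1r^2$ for small $r$.

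On this union, either $\tau>k$, or two of the iterates $\beta^{(0)},\ldots,\beta^{(k)}$ share a cube. The transition density is at most $(4\pi\eta)^{-p/2}$, so the second event has probability at most $Ck^2r^p$. Therefore

$$\mathbb P_F(\tau>k)\ge c_1r^2-Ck^2r^p.$$

Take $r=c_2k^{-2/(p-2)}$ with $c_2$ small. ∎

## References

A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares regression. In *AISTATS*, 2019.

J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

S. Ankirchner, D. Hobson, and P. Strack. Finite, integrable and bounded time embeddings for diffusions. *Bernoulli*, 21, 2015.

S. Asmussen, P. W. Glynn, and H. Thorisson. Stationarity detection in the initial transient problem. *ACM Transactions on Modeling and Computer Simulation*, 2, 1992.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

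M. Cule and R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electronic Journal of Statistics*, 4, 2010.

J. M. Flegal and R. Herbei. Exact sampling for intractable probability distributions via a Bernoulli factory. *Electronic Journal of Statistics*, 6, 2012.

M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 1994.

K. Korolev, N. Morozov, S. Pavlenko, E. S. Whitammer, and S. Samsonov. Stop the sampler! Classifier-based adaptive stopping for sampling kernels. arXiv:2606.16073, 2026.

A. Lee, A. Doucet, and K. Łatuszyński. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770, 2014.

L. Lovász and P. Winkler. Exact mixing in an unknown Markov chain. *Electronic Journal of Combinatorics*, 2:R15, 1995.

D. Maclaurin, D. Duvenaud, and R. P. Adams. Early stopping is nonparametric variational inference. arXiv:1504.01344, 2015.

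R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

H. Rost. The stopping distributions of a Markov process. *Inventiones Mathematicae*, 14, 1971.

D. Sahoo, A. Ali, and E. Dobriban. Computationally efficient posterior inference with Langevin Monte Carlo and early stopping. Manuscript.

A. Suggala, A. Prasad, and P. K. Ravikumar. Connecting optimization and regularization paths. In *NeurIPS*, 2018.

F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probability Theory and Related Fields*, 109, 1997.
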